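\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Round}{Round}

\begin{document}

\begin{frontmatter}

\title{Tight Bounds for Adaptive Frequency Normalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Entropy coding \sep integer normalisation \sep adaptive coding \sep
minimax redundancy \sep Diophantine approximation
\end{keyword}

\begin{abstract}
Fast entropy coders need symbol probabilities that are multiples of $1/M$. For a
static source on $r$ symbols, KL-optimal normalisation loses up to
$\log\frac{M}{M-r+1}$ nats per symbol, but at most $r/(MS)$ if no probability is
below $S/M$. We determine how much of this gain survives when an adaptive model
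with the same floor is normalised symbol by symbol, for integers
$1\le S\le M/(4r)$ and long worst-case inputs. With one deterministic
normaliser, none of it does. If the encoder may try $K$ normalisers and name the
best in a header, the optimal loss is
$\Theta\bigl(\frac rM S^{-1+2^{1-K}}\bigr)$, with absolute constants. For fixed
$r$ and $S=\Theta(M)$, headers of $0$, $1$ and $2$ bits thus give losses of
order $M^{-1}$, $M^{-3/2}$ and $M^{-15/8}$, and
$\log_2\log_2\log_2M+\mathcal O(1)$ bits are necessary and sufficient for order
$M^{-2}$. Up to a factor polynomial in $K$, the lower bound persists when the
benchmark is only the best fixed distribution with that floor.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\mathcal X=\{1,\dots,r\}$ with $r\ge2$. A \emph{table} is a vector $m$ of
$r$ positive integers with sum $M$. It defines the law $q=m/M$ and charges
$-\log q_a$ nats for the symbol $a$. Szewczyk~\cite{Szewczyk2026} computes the
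table that minimises $\mathrm D(p\,\|\,q)$ for a given law $p$. She shows that
the worst case of this minimum is $\log\frac{M}{M-r+1}$, approached at a corner
of the simplex, and notes that the interior costs only about $1/M^2$.

That normaliser needs the symbol counts in advance. An adaptive coder instead
receives a prediction $p_t$ from a model at every step, and must turn it into a
table before the symbol $x_t$ is known. We ask whether such a coder can still
guarantee the interior rate.

Throughout, $K,S\ge1$ are integers, $M\ge4rS$, and
\begin{equation}
 \mathcal P_S=\{p:\ p_a\ge S/M\text{ for all }a\},\qquad
 W=S^{2^{1-K}},\qquad \gamma=W/S=S^{-1+2^{1-K}}.
\end{equation}
A \emph{normaliser} is any deterministic rule that maps the input length $T$,
the predictions $p_1,\dots,p_t$ and the symbols $x_1,\dots,x_{t-1}$ to a table.
Its time and memory are unrestricted. The encoder runs $K$ normalisers, which
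produce laws $q^1_t,\dots,q^K_t$. It keeps the shortest output and sends its
index in a header of $\lceil\log_2K\rceil$ bits. The least achievable loss per
symbol is
\begin{equation}\label{eq:rho}
 \rho_K=\limsup_{T\to\infty}\frac1T\;\inf_{\text{normalisers}}\;
 \sup_{p_t\in\mathcal P_S,\ x_t\in\mathcal X}\;\min_{i\le K}\;
 \sum_{t=1}^T\log\frac{p_t(x_t)}{q^i_t(x_t)} .
\end{equation}

We also consider a static benchmark. A \emph{sequential coder} chooses its table
deterministically from $T$ and $x_1,\dots,x_{t-1}$ alone. Define $\rho^\circ_K$
by~\eqref{eq:rho} with $K$ sequential coders and with $p_1=\dots=p_T$, so that
the benchmark is the best fixed law of $\mathcal P_S$ in hindsight. Then
\begin{equation}\label{eq:order}
 \rho_K^\circ\le\rho_K .
\end{equation}
To see this, pick a likelihood maximiser in $\mathcal P_S$ for each of the at
most $(T+1)^r$ count vectors, and use the uniform mixture of these sources as
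the model. Its predictions lie in the convex set $\mathcal P_S$, and its code
length exceeds that of any fixed law of $\mathcal P_S$ by at most $r\log(T+1)$.

We prove that
\begin{equation}
 \rho_1=\rho_1^\circ=\log\frac{M}{M-r+1},\qquad
 2^{-13}\,\frac{(r-1)\gamma}{M}\le\rho_K\le30\,\frac{r\gamma}{M},
\end{equation}
and that $\rho_K^\circ\ge K^{-C}(r-1)\gamma/M$ for $K\ge2$, where $C$ is an
absolute constant. The worst case of~\cite{Szewczyk2026} therefore reappears in
the interior of the simplex. Each further normaliser halves the distance of the
exponent of $S$ from $-1$, and no method does better. Table~\ref{tab:rates}
lists the first cases.

\begin{table}[t]
\centering
\caption{Exact order of both $\rho_K$ and $\rho^\circ_K$ for fixed $r$ and
$S=\Theta(M)$.}
\label{tab:rates}
\begin{tabular}{lll}
\hline
header bits & $K$ & loss per symbol\\
\hline
$0$ & $1$ & $M^{-1}$\\
$1$ & $2$ & $M^{-3/2}$\\
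$2$ & $4$ & $M^{-15/8}$\\
$3$ & $8$ & $M^{-255/128}$\\
$\lceil\log_2K\rceil$ & $\ge1+\log_2\log_2M$ & $M^{-2}$\\
\hline
\end{tabular}
\end{table}

\section{Prior Art}

Most work on normalisation approximates one known law. Besides
\cite{Szewczyk2026}, B\"ocherer and Geiger~\cite{BochererGeiger2016} give
optimal algorithms for the variational distance and the reverse divergence, and
Reznik~\cite{Reznik2007} relates redundancy to the precision of the stored
probabilities. Kosolobov~\cite{Kosolobov2022} bounds what a tabled ANS coder
adds to the ideal code length of its table. We count ideal code lengths only.

We borrow two rounding rules. The \emph{ceiling rule}, from the proof of
\cite[Theorem~2]{Szewczyk2026}, takes $m_a=\lceil(M-r+1)p_a\rceil$. These sum to
at most $M$, and the remaining units are assigned arbitrarily. Hence
\begin{equation}\label{eq:ceil}
 \log\frac{p_a}{q_a}\le\log\frac{M}{M-r+1}\qquad\text{for every }a .
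\end{equation}
\emph{Cumulative rounding}, used by Giesen~\cite{ryg_rans}, maps a real vector
$y$ of sum $M$ to
\[
 \Round(y)_a=\lfloor y_1+\dots+y_a\rfloor-\lfloor y_1+\dots+y_{a-1}\rfloor .
\]
The result has sum $M$ and differs from $y$ by less than $1$ in each entry. For
$p\in\mathcal P_S$ and $q=\Round(Mp)/M$ this gives the static interior bound
$\mathrm D(p\,\|\,q)\le\sum_a(p_a-q_a)^2/q_a\le r/(MS)$.

In online forecasting, randomised rounding is the usual way to make a grid cost
only a second-order term. Luo, Senapati and Sharan~\cite{Luo2025} do this for
the binary logarithmic loss, with fresh random bits in every round and a
non-uniform grid. Bavly and Peretz~\cite{BavlyPeretz2015} construct sequences
that defeat whole families of gamblers with restricted wagers. Their results
decide whether unbounded gains are possible, whereas we need the rate of loss as
a function of the size of the family. We know of no earlier bound on that
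trade-off.

Our construction adapts the error feedback of beta
encoders~\cite{Daubechies2006}, passing the error from one normaliser to the
next. The adversary uses exponential weights in the manner of Blackwell
approachability~\cite{Blackwell1956,CesaBianchiLugosi2006}.
Lemma~\ref{lem:dio} is in the spirit of the approximation lemmas for positive
weights of Hensley~\cite{Hensley1983} and of Lagarias and
Ziegler~\cite{LagariasZiegler1991}. We need a $\chi^2$ error and the exact
exponent, so we prove it in full.

\section{An \texorpdfstring{$\mathcal O(rK)$}{O(rK)} error-feedback normaliser}

The best of $K$ code lengths is at most any weighted average of them. It thus
suffices to find $K$ tables whose weighted geometric mean is nearly as large as
$Mp_a$ for every $a$. We give the tables rapidly decreasing weights and let each
one overcorrect the rounding error of its predecessor.

\begin{lemma}\label{lem:feedback}
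Let $\gamma<1/22$. There is a probability vector $\lambda$, depending only on
$K$ and $S$, such that for every $p\in\mathcal P_S$ Algorithm~\ref{alg:fb}
returns tables with
\[
 \sum_{i=1}^K\lambda_i\log\frac{p_a}{q^i_a}\le\log\frac{M}{M-11r\gamma}
 \qquad\text{for every }a .
\]
\end{lemma}

\begin{algorithm}[t]
\caption{Error-feedback normalisation}
\label{alg:fb}
\begin{algorithmic}[1]
\Require law $p\in\mathcal P_S$, total $M$, parameters $K,S$ with $\gamma<1/22$
\State $g\gets11\gamma$;\quad $s_a\gets(M-rg)p_a+g$ for all $a$;\quad $y\gets s$
\For{$i=1,\dots,K$}
 \State $m^i\gets\Round(y)$;\quad $\varepsilon^i\gets m^i-y$
 \State $\beta_i\gets2W^{2^{i-1}}$;\quad $y\gets s-\beta_i\varepsilon^i$
\EndFor
\State \Return $m^1,\dots,m^K$
\end{algorithmic}
\end{algorithm}

\begin{proof}
The vector $s$ has sum $M$, and $s_a\ge S+g(1-rS/M)\ge S$. By induction every
$m^i$ has sum $M$, every $\varepsilon^i$ has sum $0$, and
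$|\varepsilon^i_a|<1$. Put $z^i=m^i-s$, so that $z^1=\varepsilon^1$ and
$z^{i+1}=\varepsilon^{i+1}-\beta_i\varepsilon^i$. For $i<K$ we have
$2\le\beta_i\le2\sqrt S$. Since $S\ge1/\gamma>22$, it follows that
$|z^i_a|\le1+2\sqrt S\le s_a/2$. In particular every $m^i$ is a table.

Let $\mu_i=2^{1-i}W^{1-2^{i-1}}$. Then $\mu_1=1$, $\mu_K\le\gamma$,
$\mu_{i+1}\beta_i=\mu_i$ and $\mu_{i+1}\beta_i^2=2^{2-i}W$. The first moment
telescopes, and the second is a geometric series:
\[
 \sum_i\mu_iz^i_a=\mu_K\varepsilon^K_a\ge-\gamma,\qquad
 \sum_i\mu_i(z^i_a)^2\le1+\sum_{i<K}\mu_{i+1}\bigl(\tfrac32\beta_i\bigr)^2
 \le10W .
\]
As $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,
\[
 \sum_i\mu_i\log\frac{m^i_a}{s_a}\ge-\frac{\gamma}{s_a}-\frac{10W}{s_a^2}
 \ge-\frac g{s_a}.
\]
The same bound holds for $\lambda=\mu/\sum_i\mu_i$, because $\sum_i\mu_i\ge1$.
Hence $\prod_i(m^i_a)^{\lambda_i}\ge s_a\exp(-g/s_a)\ge s_a-g=(M-rg)p_a$.
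\end{proof}

\begin{theorem}\label{thm:upper}
If $M\ge4rS$, then $\rho_K\le30\,r\gamma/M$. The bound holds for every input
length, by normalisers that read only $p_t$ and together use $\mathcal O(rK)$
real arithmetic and floor operations per symbol.
\end{theorem}

\begin{proof}
We use $\log\frac M{M-u}\le\frac{4u}{3M}$ for $0\le u\le M/4$. If
$\gamma\ge1/22$, the ceiling rule loses at most $4r/(3M)\le30r\gamma/M$ per
symbol. Otherwise sum Lemma~\ref{lem:feedback} over $t$. The weights do not
depend on $t$, so some normaliser loses at most $44r\gamma/(3M)$ per symbol.
\end{proof}

\section{Worst-case cost of adaptive normalisation}

A single normaliser gains nothing from the floor $S$.

\begin{theorem}\label{thm:one}
If $M\ge4rS$, then $\rho_1=\rho^\circ_1=\log\frac M{M-r+1}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Combine \eqref{eq:order} and \eqref{eq:ceil}.
\emph{Lower bound.} Choose integers $u_a\ge S$ with sum $M-r+1$, and let
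$p=u/(M-r+1)\in\mathcal P_S$. Every table has a symbol with $m_a\le u_a$, since
otherwise its sum would exceed $M$. Emit such a symbol at every step.
\end{proof}

For larger $K$ we show that, whatever the weights, the weighted means of $K$
integers leave gaps. Let $\lambda$ be a positive probability vector of length
$K$. We say that $\lambda$ has \emph{gap $g$ at $s>0$} if, for all positive
integers $m_1,\dots,m_K$,
\[
 \sum_i\lambda_i\log m_i\ge\log s\quad\Longrightarrow\quad
 \sum_i\lambda_im_i\ge s+g .
\]
By the AM--GM inequality, every $\lambda$ has gap $0$ everywhere. Positive gaps
come from rational approximations of $\lambda$. For $v\in\mathbb Z_{\ge0}^K$
with sum $n\ge1$, put
\[
 E(v,\lambda)=\sum_i\frac{(v_i-n\lambda_i)^2}{\lambda_i}.
\]

\begin{lemma}\label{lem:dio}
For every $\lambda$ and $0<\eta\le1$ there is $v\in\mathbb Z^K_{\ge0}$ with
$E(v,\lambda)\le\eta^2$ whose sum satisfies $1\le n\le(8/\eta)^{2^K-2}$. In
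particular, $n\le1/\gamma$ if $\eta^2\ge64/W$.
\end{lemma}

\begin{proof}
Order the weights so that $\lambda_1\ge\dots\ge\lambda_K$, and put
\[
 \eta_i=2^{-i}\eta,\qquad \delta_i=\eta_i\sqrt{\lambda_i},\qquad
 Q_k=\prod_{i=2}^k\delta_i^{-1},\qquad P_k=Q_k/\eta_{k+2}^2 .
\]
Thus $Q_1=1$ and $P_k\ge P_1=64/\eta^2$. Call $k$ \emph{good} if
$Q_k\lambda_l\le\delta_l$ for all $k<l\le K$. The index $K$ is good.

If $k$ is not good, some $l=k+j$ with $j\ge1$ has $\sqrt{\lambda_l}>\eta_l/Q_k$.
For $k<i\le l$ we then have
$\delta_i^{-1}\le\delta_l^{-1}\le Q_k/\eta_l^2=4^{j-2}P_k$, and so
\[
 P_l=4^jP_k\prod_{k<i\le l}\delta_i^{-1}\le16^{\binom j2}P_k^{1+j}
 \le P_k^{1+j+\binom j2}\le P_k^{2^j}.
\]
Starting from $k=1$ and repeating this step, we reach a good $k$ with
$P_k\le P_1^{2^{k-1}}$. It satisfies $Q_k\le P_k/P_1\le(8/\eta)^{2^K-2}$.

By Minkowski's linear forms theorem~\cite{Cassels1957}, for any reals
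$\lambda_2,\dots,\lambda_k$ and any $\delta_2,\dots,\delta_k\in(0,1)$ there are
integers $1\le n\le\prod_{i=2}^k\delta_i^{-1}$ and $v_2,\dots,v_k$ with
$|v_i-n\lambda_i|\le\delta_i$. (For $k=1$ take $n=1$.) As $k$ is good, the same
inequality holds for $i>k$ with $v_i=0$. It also holds for
$v_1=n-\sum_{i\ge2}v_i$, because $\sum_{i\ge2}\delta_i\le\delta_1$. All $v_i$
are non-negative since $\delta_i<1$, and
$E(v,\lambda)\le\sum_i\eta_i^2\le\eta^2$. Finally, $\eta^2\ge64/W$ gives
$n\le W^{2^{K-1}-1}=1/\gamma$.
\end{proof}

\begin{lemma}\label{lem:gap}
\emph{(a)} Every $\lambda$ has gap $1/(16S)$ at $S+\frac12$.

\emph{(b)} Let $v\in\mathbb Z_{\ge0}^K$ have sum $n\ge1$, and let
$E(v,\lambda)\le\eta^2\le\frac12$ with $\eta>0$. Then $\lambda$ has gap
$\min\{1/(20n),\,1/(64\eta^2s)\}$ at every $s>0$ with $ns\in\mathbb Z+\frac12$.
\end{lemma}

\begin{proof}
Suppose $\sum_i\lambda_i\log m_i\ge\log s$. Put $z_i=m_i-s$ and
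$A=\sum_i\lambda_iz_i$. Then
\begin{equation}\label{eq:var}
 A\ge\sum_i\lambda_i\Bigl(z_i-s\log\frac{m_i}s\Bigr)
 =\sum_i\lambda_i\int_s^{m_i}\frac{u-s}{u}\,du
 \ge\sum_i\frac{\lambda_iz_i^2}{2\max\{s,m_i\}} .
\end{equation}
In (a) we have $|z_i|\ge\frac12$ and $\max\{s,m_i\}\le(2s+1)|z_i|$. Hence
$A\ge1/(8S+8)\ge1/(16S)$.

In (b), first note that $|v_i-n\lambda_i|\le n\lambda_i$. Otherwise $v_i\ge1$
and $v_i-n\lambda_i>\max\{v_i/2,n\lambda_i\}$, so the $i$th term of
$E(v,\lambda)$ would exceed $\frac12$. Next, \eqref{eq:var} gives
\[
 \sum_{m_i\le2s}\lambda_iz_i^2\le4sA,\qquad\sum_{m_i>2s}\lambda_iz_i\le4A .
\]
The number $\sum_iv_iz_i=\sum_iv_im_i-ns$ lies in $\mathbb Z+\frac12$. Applying
the Cauchy--Schwarz inequality to the terms with $m_i\le2s$, we obtain
\[
 \tfrac12\le\Bigl|\sum_iv_iz_i\Bigr|\le nA+\sum_i|v_i-n\lambda_i|\,|z_i|
 \le5nA+2\eta\sqrt{sA}.
\]
One of the last two terms is at least $\frac14$, which proves the claim.
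\end{proof}

A gap wastes table mass on $r-1$ symbols at once. For
$\theta\in I=[S/M,3S/M]$ and $0\le g\le1$, let
\[
 p^\theta=(\theta,\dots,\theta,1-(r-1)\theta),\qquad N_g=M-(r-1)g .
\]
Since $M\ge4rS$, we have $p^\theta_r\ge\frac14$, $p^\theta\in\mathcal P_S$ and
$\frac34M\le N_g\le M$.

\begin{lemma}\label{lem:step}
Let $\theta\in I$, and let $\lambda$ have gap $g\in[0,1]$ at $N_g\theta$. For
any $K$ tables there is a symbol $a$ with
\[
 \sum_i\lambda_i\log\frac{p^\theta_a}{q^i_a}\ge\frac{(r-1)g}M .
\]
\end{lemma}

\begin{proof}
Suppose that $\prod_i(m^i_a)^{\lambda_i}>N_gp^\theta_a$ for every $a$. Use the
gap for $a<r$ and the AM--GM inequality for $a=r$. This gives
$M=\sum_a\sum_i\lambda_im^i_a>N_g+(r-1)g=M$, a contradiction. So for some $a$
the sum in the statement is at least $\log(M/N_g)\ge(r-1)g/M$.
\end{proof}

To defeat all normalisers on one input, the adversary lets the weights follow
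their performance. Write $L_i=\sum_{u\le t}\log q^i_u(x_u)$ for the score of
normaliser $i$ after $t$ symbols. For $\sigma>0$ put
\[
 F(L)=\sigma\log\sum_i\exp(L_i/\sigma)\ \ge\ \max_iL_i .
\]
The gradient $\nabla F(L)$ is a positive probability vector. If the entries of
$\ell$ lie in an interval of length $d$, Hoeffding's
lemma~\cite{CesaBianchiLugosi2006} states that
\begin{equation}\label{eq:hoeff}
 F(L+\ell)\le F(L)+\nabla F(L)\cdot\ell+\frac{d^2}{8\sigma}.
\end{equation}
For the increment of $L$ caused by one symbol we may take $d=\log M$.

\begin{theorem}\label{thm:lower}
If $M\ge4rS$, then $\rho_K\ge2^{-13}(r-1)\gamma/M$. Consequently
$\rho_K=\Theta\bigl(\frac rMS^{-1+2^{1-K}}\bigr)$, uniformly in $r$, $M$, $S$
and $K$.
\end{theorem}

\begin{proof}
Take $\sigma=\sqrt T$. Suppose that $g\in[0,1]$ is such that every $\lambda$ has
gap $g$ at some $s\in[S,2S]$. At each step the adversary finds this $s$ for
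$\lambda=\nabla F(L)$ and announces $p_t=p^\theta$ with $\theta=s/N_g\in I$. It
then reads the $K$ tables and emits the symbol of Lemma~\ref{lem:step}. Summing
\eqref{eq:hoeff} from $F(0)=\sigma\log K$ gives
\[
 \sum_{t=1}^T\log p_t(x_t)-\max_iL_i\ge T\,\frac{(r-1)g}M
 -\sqrt T\Bigl(\log K+\frac{\log^2M}8\Bigr).
\]

By Lemma~\ref{lem:gap}(a) we may always take $g=1/(16S)$. In that case $\theta$
is constant, so the same argument applies to sequential coders, and
\begin{equation}\label{eq:base}
 \rho_K\ge\rho_K^\circ\ge\frac{r-1}{16MS}=\frac{(r-1)\gamma}{16WM}.
\end{equation}
This proves the theorem if $W<128$.

If $W\ge128$, apply Lemma~\ref{lem:dio} with $\eta^2=64/W\le\frac12$, which
gives $n\le1/\gamma$. By Lemma~\ref{lem:gap}(b), $\lambda$ has gap
$2^{-13}\gamma$ at $s=S+1/(2n)$.
\end{proof}

The same order governs the worst-case expected loss when the header is replaced
by a shared random seed with $K$ values and an optimally chosen law. Indeed,
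Lemma~\ref{lem:feedback} bounds an expectation, and an expectation is at least
the minimum. Unequal seed probabilities are essential here. For uniform
$\lambda$ the vector $v=(1,\dots,1)$ has $E(v,\lambda)=0$, so
Lemmas~\ref{lem:gap} and~\ref{lem:step} force an expected loss of at least
$(r-1)/(20KM)$ per symbol.

\section{Worst-case cost against a fixed table}

The adversary of Theorem~\ref{thm:lower} changes the benchmark at every step,
because the gaps move with the weights. Against a fixed benchmark, each change
of $\theta$ also alters the cost of all earlier symbols. We show that the
movement of the weights can be made to pay for this.

\begin{theorem}\label{thm:static}
Let $M\ge4rS$ and $J=\lceil2^{19}(2+\log K)\rceil$. Then
\[
 \rho_K^\circ\ge2^{-J-16}\,\frac{(r-1)\gamma}M .
\]
For $K\ge2$ the factor $2^{-J-16}$ is at least $K^{-C}$, with $C$ an absolute
constant. If $W\ge2^{J+12}$, the bound holds even when the benchmark is
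restricted to laws $m/M\in\mathcal P_S$ given by tables.
\end{theorem}

\begin{proof}
If $W<2^{J+12}$, use~\eqref{eq:base}. Assume from now on that $W\ge2^{J+12}$.
All $\mathcal O$ terms refer to $T\to\infty$ with the other parameters fixed.
Put
\[
 \alpha=\frac{r-1}{MS},\qquad\tau=\lfloor2^{-J}T\rfloor,\qquad
 \sigma=\alpha\tau W,\qquad t_0=0,
\]
and, for $1\le j\le J$,
\[
 t_j=2^j\tau,\qquad\eta_j^2=2^{j+5}/W,\qquad
 g_j=\frac{2^{-13}}{\eta_j^2S}=2^{-j-18}\gamma .
\]
Then $64/W\le\eta_j^2\le1/128$ and $\sigma\eta_j^2=32\alpha t_j$. \emph{Epoch}
$j$ consists of the steps $t_{j-1}<t\le t_j$.

The adversary keeps a parameter $\theta\in I$, initially $2S/M$. After $t$
symbols let
\[
 \Lambda(\theta)=-\sum_{u\le t}\log p^\theta(x_u),\qquad
 B(\theta)=24\alpha\tau S^2\log^2\frac{M\theta}{2S},\qquad
 \Psi=F(L)+\Lambda(\theta)+B(\theta).
\]
Initially $\Psi=\sigma\log K$. Every coder has lost at least
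$-F(L)-\Lambda(\theta)$ against $p^\theta$, so our aim is to make $F+\Lambda$
negative.

\emph{Phases.} Each epoch is divided into phases. At the start of a phase in
epoch $j$, let $L^*$ be the current score vector and let
$\lambda^*=\nabla F(L^*)$. Lemma~\ref{lem:dio} gives $v$ with sum
$n\le1/\gamma$ and $E(v,\lambda^*)\le\eta_j^2$. Consider the grid
\[
 \{\theta':\ nN_{g_j}\theta'\in\mathbb Z+\tfrac12\}.
\]
The adversary takes two consecutive grid points that enclose $\theta$, and moves
$\theta$ to the one with the smaller value of $\Lambda+B$. During the phase it
uses
\[
 \lambda=\nabla F(2L-L^*),\qquad
 h=\bigl\|\sqrt\lambda-\sqrt{\lambda^*}\bigr\|_2,
\]
with square roots taken entrywise. As long as $h\le\eta_j/n$ and the epoch has
not ended, it emits the symbol of Lemma~\ref{lem:step} for $\lambda$, $g_j$ and
$\theta$. We check below that the lemma applies. A phase starts with $h=0$, so
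it emits at least one symbol. If $M\theta\notin[\frac32S,\frac52S]$ at the end
of a phase, the adversary \emph{stops early} and starts no further phase.

\emph{Cost of a move.} If $f''\le D$ with $D\ge0$ on an interval of length $d$,
then the smaller endpoint value of $f$ exceeds any value on the interval by at
most $Dd^2/8$. We apply this in the variable $y=\log\theta$. The symbols $a<r$
contribute linear terms to $\Lambda$, so on $I$
\begin{equation}\label{eq:curv}
 \frac{d^2\Lambda}{dy^2}\le\frac{t(r-1)\theta}{(1-(r-1)\theta)^2}
 \le48\alpha tS^2,\qquad
 \frac{d^2B}{dy^2}=48\alpha\tau S^2\le24\alpha t_jS^2 .
\end{equation}
The grid spacing is at most $4/(3nM)$. Before the move
$M\theta\in[\frac32S,\frac52S]$, and $S\ge W>3$. Both grid points therefore lie
in $I$, and their logarithms differ by at most $4/(3nS)$. So the move raises
$\Psi$ by at most
\begin{equation}\label{eq:move}
 \frac{72\alpha t_jS^2}8\Bigl(\frac4{3nS}\Bigr)^2
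 =\frac{16\alpha t_j}{n^2}=\frac{\sigma\eta_j^2}{2n^2}.
\end{equation}

\emph{The gap persists.} We have
$\|\sqrt{v/n}-\sqrt{\lambda^*}\|_2^2\le E(v,\lambda^*)/n^2\le\eta_j^2/n^2$.
While $h\le\eta_j/n$, it follows that
$\|\sqrt{v/n}-\sqrt\lambda\|_2\le2\eta_j/n\le1/(2n)$. Each $\sqrt{v_i/n}$ is
either $0$ or at least $1/n$, so $\sqrt{v_i/n}\le2\sqrt{\lambda_i}$ for all $i$.
Hence
\[
 E(v,\lambda)=n^2\sum_i\bigl(\sqrt{v_i/n}-\sqrt{\lambda_i}\bigr)^2\,
 \frac{\bigl(\sqrt{v_i/n}+\sqrt{\lambda_i}\bigr)^2}{\lambda_i}
 \le36\eta_j^2\le\tfrac12 .
\]
By Lemma~\ref{lem:gap}(b), at the point $N_{g_j}\theta\le3S$ the vector
$\lambda$ has gap $\min\{\gamma/20,\,1/(6912\eta_j^2S)\}\ge g_j$. Thus
Lemma~\ref{lem:step} applies throughout the phase.

\emph{Gain of a phase.} Let $G(L)=\frac12\bigl(F(L^*)+F(2L-L^*)\bigr)$, so that
$G(L^*)=F(L^*)$. Apply \eqref{eq:hoeff} at $2L-L^*$ with $d=2\log M$, together
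with Lemma~\ref{lem:step}. Each symbol lowers $G+\Lambda$ by at least
\[
 \frac{(r-1)g_j}M-\frac{\log^2M}{4\sigma}=2^{-j-18}\alpha W-\mathcal O(1/T).
\]
Moreover, direct substitution gives
\[
 1-\frac{h^2}2=\sum_i\sqrt{\lambda_i\lambda_i^*}
 =\exp\frac{F(L)-G(L)}{\sigma},
\]
and therefore $F(L)\le G(L)-\sigma h^2/2$. If the phase ends with $h>\eta_j/n$,
this additional decrease covers the cost~\eqref{eq:move} of its move. Only the
last phase of an epoch can end otherwise. The moves that are not covered thus
cost at most $\sum_j\sigma\eta_j^2/2\le\sigma/128$ in total.

\emph{Total gain.} It follows that
$\Psi\le\sigma(\log K+\frac1{128})+\mathcal O(1)$ at the end of every phase. If
the adversary stops early, then
\[
 B\ge24\alpha\tau S^2\log^2\tfrac54\ge\alpha\tau S^2\ge\sigma W
 \ge\sigma(2+\log K).
\]
Otherwise it completes all $J$ epochs. Epoch $j$ has at least $2^{j-1}\tau$
symbols, which lower $\Psi$ by at least $2^{-19}\sigma-\mathcal O(1)$. The
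epochs together lower it by at least $\sigma(2+\log K)-\mathcal O(1)$. Since
$B\ge0$, in both cases we reach
\begin{equation}\label{eq:won}
 F(L)+\Lambda(\theta)\le-\sigma+\mathcal O(1).
\end{equation}

The adversary now keeps $\theta$ fixed and fills the input up to length $T$,
using Lemma~\ref{lem:step} with $\lambda=\nabla F(L)$ and $g=0$.
By~\eqref{eq:hoeff}, this preserves~\eqref{eq:won}. Finally we move $\theta$ to
the better of two consecutive multiples of $1/M$ in $I$ that enclose it. Their
logarithms differ by at most $1/S$, so by~\eqref{eq:curv} this raises $\Lambda$
by at most $6\alpha T\le\sigma/2+\mathcal O(1)$. Now $Mp^\theta$ is a table, and
every coder loses at least
\[
 \frac\sigma2-\mathcal O(1)=2^{-J-1}\,\frac{(r-1)\gamma}M\,T-\mathcal O(1)
\]
against it.
\end{proof}

\begin{corollary}\label{cor:header}
\emph{(a)} Fix $c\ge60$, and let $S\to\infty$ with $M\ge4rS$. The least $K$ with
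$\rho_K\le c\,r/(MS)$ is $(1+o(1))\log_2\log_2S$, and the same holds for
$\rho_K^\circ$. The header then has $\log_2\log_2\log_2S+\mathcal O(1)$ bits.

\emph{(b)} For every $K$ there is $\epsilon_K>0$ with the following property. If
$M\ge r/\epsilon_K$ and $T$ is large enough, then for any $K$ sequential coders
there is an input of length $T$ on which each of them spends at least
$\epsilon_Kr/M$ nats per symbol more than the KL-optimal table of that input.
\end{corollary}

\begin{proof}
(a) If $K\ge1+\log_2\log_2S$, then $W\le2$, and Theorem~\ref{thm:upper}
with~\eqref{eq:order} gives the bound. Conversely, suppose that
$\rho^\circ_K\le c\,r/(MS)$. For large $S$, Theorem~\ref{thm:one} excludes
$K=1$. Theorem~\ref{thm:static} then gives $W\le2cK^C$, that is,
$\log_2S\le2^{K-1}\log_2(2cK^C)$. Hence $K\ge(1-o(1))\log_2\log_2S$.

(b) Take $S=2^{(J+12)2^{K-1}}$, which depends only on $K$ and gives
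$W=2^{J+12}$. For $M\ge4rS$ and every large $T$, the proof of
Theorem~\ref{thm:static} yields an input and a fixed table that beats all $K$
coders by $\Omega_K(r/M)$ per symbol. The KL-optimal table of that input does at
least as well.
\end{proof}

\section{Conclusion}

On worst-case inputs, the small interior cost of static normalisation does not
carry over to a deterministic adaptive coder, for which the ceiling rule is
exactly optimal. For $M\ge4rS$, a choice among $K$ normalisers reduces the loss
to order $\frac rMS^{-1+2^{1-K}}$ and no further, and error feedback attains
this order. The lower bounds concern long adversarial inputs. We have not
optimised their constants, and the constant $C$ is very large. We leave open
whether the factor $K^{-C}$ for the static benchmark can be replaced by an
absolute constant.

\end{document}
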